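# Optimal Performance Bounds for Online Ensembles Against Standalone Base Classifiers Under Mixed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—An online ensemble is expected to do as well as its best member would have done alone. Under mixed feedback, a label is revealed with probability $\rho$, and otherwise the prediction is only marked right or wrong. A member that learns then behaves differently inside the ensemble than on its own, and expert-advice bounds do not cover its standalone run. We determine the best guarantee that holds for arbitrary learning members. With $K$ classes and $N$ members, one ensemble makes in expectation at most $c^\star$ times the mistakes of the best standalone member, plus $O(\ln N)$. No smaller factor is possible, even for two members. The factor $c^\star$ is given by a finite-dimensional entropy formula that also applies to other finite losses and feedback maps. For $\rho=0$ we solve the formula: $c^\star\approx2.968$ for three classes, and $c^\star=K+o(1)$ as $K$ grows. When classes are many and labels are rare, $c^\star$ is asymptotic to $1/(\rho+1/K)$.

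## I. Introduction

In real-time safety assessment, a model assigns one of $K$ safety levels to each sample of a sensor stream. Operators can usually confirm or reject an assessment, but can rarely supply the true level. Hu *et al.* [1] model this as mixed feedback and propose the ensemble PB-OEL. It weights its base classifiers by combining Hedge [2] with EXP4 [3], and it keeps training them on the feedback it collects. They prove that its accuracy asymptotically reaches that of its best base classifier.

That theorem measures a base classifier by the advice it gives *inside the ensemble*. Deployed alone, the classifier would have its own predictions checked, receive different feedback, and learn a different model. The standalone run is the real alternative to building an ensemble, and it is the comparison made in the ablation study of [1]. The ensemble cannot simulate this run. Once its prediction is rejected, it may not know whether a dissenting member was right.

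Earlier guarantees against standalone learners restrict the learners. Agarwal *et al.* [4] assume stability under importance weighting. They also show that, without an assumption, a master that chooses among its members' suggestions can suffer linear regret. Feige, Koren, and Tennenholtz [5] assume $S$ internal states and obtain regret $O(\sqrt{NS}\,T\log\log T/\log^{1/4}T)$. Work on the price of bandit information in classification [6]–[8] uses comparators whose predictions are visible to the learner. To our knowledge, no constant-factor guarantee was known for unrestricted learners.

This paper finds the optimal guarantee. Its main contributions are as follows.

1. An ensemble is constructed for arbitrary learning base classifiers, together with a matching converse. This gives the exact asymptotic value of the problem.
2. Without full labels, the value is obtained in closed form for every $K$. A standalone classifier can err on less than a $1/K$ fraction of the stream while the ensemble does no better than random guessing.
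3. The benefit of labels is quantified. The optimal factor is asymptotically the reciprocal of the probability that a random guess reveals the label. It exceeds one whenever $K\ge3$ and $\rho<1$.

Several tools are borrowed. Weighted copies of a learner fed with guessed feedback appear in Auer and Long [9]. Choosing predictions and updates through one convex program follows [10], [11]. Measuring the secrecy of a repeated interaction by its entropy variation is due to Gossner and Tomala [12]. The converse uses Blackwell's approachability strategy [13].

Section II formulates the problem and Section III states the results. Section IV gives numerical values, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Assessment Under Mixed Feedback

Let $\mathcal K=\{1,\dots,K\}$ be the set of predictions and $\mathcal Y$ a finite set of outcomes. Fix a loss $\ell:\mathcal K\times\mathcal Y\to[0,1]$ and a feedback map $\varphi$ from $\mathcal K\times\mathcal Y$ to a finite set $\Phi$.

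In round $t$, the stream chooses a sample $x_t$ and an outcome $y_t$. A mode $Z_t\in\{\mathrm F,\mathrm P\}$ is then drawn independently, with probabilities $\rho_{\mathrm F}=\rho$ and $\rho_{\mathrm P}=1-\rho$. The ensemble sees $x_t$ and $Z_t$, predicts $a_t$, and observes $o_{Z_t}(a_t,y_t)$, where
$$o_{\mathrm F}(a,y)=y,\qquad o_{\mathrm P}(a,y)=\varphi(a,y).$$
Its total loss is $M_T=\sum_{t\le T}\ell(a_t,y_t)$. A stream may depend on earlier rounds, including the ensemble's predictions. It is *oblivious* if it is drawn in advance.

The *single-label setting* of [1] has $\mathcal Y=\mathcal K$ and $\ell(a,y)=\varphi(a,y)=\mathbf 1\{a\ne y\}$.

We call the feedback *incomplete* if $\rho<1$ and there are predictions $b_1,b_2$ such that no $a$ makes both $\varphi(b_1,\cdot)$ and $\varphi(b_2,\cdot)$ functions of $\varphi(a,\cdot)$. In the single-label setting this means $K\ge3$ and $\rho<1$. In the remaining single-label cases every label is revealed, and Hedge matches the best standalone classifier.

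### B. Online Ensemble Learning With Standalone Benchmarks

A *base classifier* is any map from past samples, past modes, its own past observations, and $x_t$ to a prediction. Its memory is unrestricted. A randomized classifier is covered by fixing its seed.

In the *standalone run* of classifier $n$ on the realized stream, it predicts $b^n_t$ and observes $o_{Z_t}(b^n_t,y_t)$. Its loss is $L_n=\sum_{t\le T}\ell(b^n_t,y_t)$. The ensemble knows the $N$ classifiers, but does not see their standalone runs.

For fixed $N\ge2$ and $c\ge0$, define
$$R_T(c)=\sup_{\text{classifiers}}\ \inf_{\text{ensemble}}\ \sup_{\text{stream}}\ \mathbb E\Big[M_T-c\min_nL_n\Big].$$
The *optimal factor* is $c^\star=\inf\{c:R_T(c)\le o(T)\}$. In the single-label setting, $R_T(1)/T$ is the worst-case accuracy gap.

Logarithms are natural. We write $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy.

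## III. Optimal Performance-Bounded Ensemble Framework

### A. Weight Allocation Strategy for Copies of the Base Classifiers

Let $(B,Y)$ have law $Q$ on $\mathcal K\times\mathcal Y$. Here $B$ represents the unknown standalone prediction, and $U=\varphi(B,Y)$ is its feedback. With $O=o_z(a,Y)$, put
$$g(Q,a)=\mathbb E[\ell(a,Y)-c\,\ell(B,Y)],$$
$$d_z(Q,a)=H(U\mid B,O)-I(B;O)=H(U,O\mid B)-H(O).$$
Thus $d_z$ is the new uncertainty about the standalone run, minus what the round reveals about it. In particular, $d_{\mathrm F}=-I(B;Y)$. For $\lambda\ge0$, define
$$J_{c,\lambda}(Q)=\sum_z\rho_z\min_a\big[g(Q,a)+\lambda d_z(Q,a)\big],$$
$$V(c,\lambda)=\max_QJ_{c,\lambda}(Q),\qquad v(c)=\inf_{\lambda>0}V(c,\lambda).\tag{1}$$
The function $V$ is continuous. Taking $B$ and $Y$ independent shows that $V\ge-c$.

A *copy* $\gamma=(n,u_1,\dots,u_{t-1})$ is classifier $n$ run with guessed feedback $u_j$ on partial rounds and with the revealed outcome on full rounds. The ensemble keeps a probability vector $w_t$ on copies, starting from $w_1(n)=1/N$. Let $s(b)$ be the total weight of copies that predict $b$ on $x_t$.

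A *rule* consists of distributions $p_z$ on $\mathcal K$ and distributions $\nu_{z,a,o}$ on $\operatorname{supp}(s)\times\Phi$. The ensemble uses a rule that minimizes the maximum, over $b\in\operatorname{supp}(s)$ and $y\in\mathcal Y$, of
$$\Gamma(b,y)=\sum_{z,a}\rho_z\,p_z(a)\left[\ell(a,y)-c\,\ell(b,y)+\lambda\ln\frac{s(b)}{\nu_{z,a,o_z(a,y)}(b,\varphi(b,y))}\right].\tag{2}$$
It draws $a_t\sim p_{Z_t}$ and observes $o$. Each copy $\gamma$ of positive weight, with prediction $b$, is then split according to
$$w_{t+1}(\gamma,u)=w_t(\gamma)\,\frac{\nu_{Z_t,a_t,o}(b,u)}{s(b)},\qquad u\in\Phi.\tag{3}$$

**Theorem 1.** For all $c\ge0$ and $\lambda>0$, all base classifiers, all streams, and all $T$ and $n$,
$$\mathbb E[M_T]\le c\,\mathbb E[L_n]+T\,V(c,\lambda)+\lambda\ln N.$$

*Proof:* See Appendix A. ∎

This bound is asymptotically optimal.

**Theorem 2.** If the feedback is incomplete, then for every $N\ge2$ and $c\ge0$,
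$$\lim_{T\to\infty}R_T(c)/T=v(c).$$
Hence $c^\star=\inf\{c:v(c)\le0\}$, independently of $N$.

*Proof:* See Appendix B. ∎

### B. The Optimal Factor for Classification

In this subsection the setting is single-label, with $K\ge3$ and $\rho<1$, unless stated otherwise. Define
$$\kappa_k=\Big(1-\frac1k\Big)h\Big(\frac1{k-1}\Big).$$

**Theorem 3.** Let $\rho=0$, and let $\theta_K\in(0,1/K)$ solve
$$h(\theta_K)+\kappa_K\theta_K=h(1/K).\tag{4}$$
Then
$$v(c)=\max\Big\{0,\ 1-\frac1K-c\,\theta_K\Big\},\qquad c^\star=\frac{1-1/K}{\theta_K}.$$
Moreover, $c^\star=K+o(1)$ as $K\to\infty$.

*Proof:* See Appendix D. ∎

For general $\rho$, let $\pi=\rho+(1-\rho)/K$ be the probability that a uniformly random prediction reveals the label. Also let
$$D_k(\theta)=h(\theta)+(1-\rho)\big[\kappa_k\theta-h(1/k)\big]+\rho\big[\theta\ln(k-1)-\ln k\big].$$

**Theorem 4.**

(a) If $3\le k\le K$, $0<\theta<1$, and $D_k(\theta)\ge0$, then $c^\star\ge(1-1/k)/\theta$.

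(b) $\pi c^\star\to1$ as $\pi\to0$, uniformly in $K$ and $\rho$.

(c) $c^\star-1=\Theta(\sqrt{1-\rho}/\pi)$, with absolute constants.

*Proof:* See Appendix E. ∎

The optimal factor is attained with an additive term that does not grow with $T$. It also survives concept drift.

**Corollary 1.** There is $\lambda^\star=\lambda^\star(K,\rho)$ such that the ensemble with parameters $(c^\star,\lambda^\star)$ satisfies
$$\mathbb E[M_T]\le c^\star\min_n\mathbb E[L_n]+\lambda^\star\ln N$$
for all $T$ and $N$. With additive term $\lambda^\star m\ln(NT)$, the same factor is achievable against every schedule that cuts the stream into $m$ segments and starts a fresh standalone classifier on each.

The lower bounds above do not require a stream that reacts to the ensemble.

**Corollary 2.** Theorem 4 and the value of $c^\star$ in Theorem 3 remain true if only oblivious streams are allowed.

A finite factor depends on there being exactly one correct label.

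**Corollary 3.** Consider multi-label prediction with $K=2$ and $\rho=0$, so that $\mathcal Y=\{0,1\}^2$ and $\ell(a,y)=\varphi(a,y)=y_a$. Then $c^\star=\infty$.

*Proof of Corollaries 1–3:* See Appendix F. ∎

### C. Overall Procedure

In each round, the ensemble performs four steps.

1. Evaluate every copy on $x_t$ and form $s$.
2. Minimize the maximum of (2). This is a convex program whose size does not depend on $N$ or $t$.
3. Predict $a_t\sim p_{Z_t}$ and observe the feedback.
4. Split and reweight the copies by (3).

The procedure uses the base classifiers only through calls that return a prediction for a given history. The number of copies can grow exponentially, and this cannot be avoided.

**Corollary 4.** In the single-label setting with $K\ge3$ and $\rho<1$, suppose an ensemble has only such access and guarantees a finite factor for all pairs of base classifiers. Then it makes $e^{\Omega(T)}$ calls in the worst case.

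*Proof:* See Appendix F. ∎

## IV. Numerical Values

Table I evaluates (4) and the multiplier defined in Appendix D.

**Table I. Optimal constants for $\rho=0$, rounded.**

| $K$ | $\kappa_K$ | $\theta_K$ | $1/\lambda^\star$ | $c^\star$ | Accuracy gap $v(1)$ |
|---|---|---|---|---|---|
| 3 | 0.4621 | 0.2246 | 0.573 | 2.968 | 0.442 |
| 4 | 0.4774 | 0.1825 | 0.481 | 4.109 | 0.567 |
| 5 | 0.4499 | 0.1547 | 0.415 | 5.171 | 0.645 |
| 6 | 0.4170 | 0.1343 | 0.368 | 6.203 | 0.699 |

The application in [1] has three safety levels. Without full labels, a standalone accuracy of $99\%$ guarantees a long-run ensemble accuracy of $97.0\%$. A standalone accuracy of $77.5\%$ guarantees only chance level. By Theorem 4(a), the factor is still at least $2.67$ at $\rho=0.1$ and at least $1.66$ at $\rho=0.6$.

## V. Conclusion

We have determined the optimal guarantee of an online ensemble relative to the standalone runs of arbitrary learning classifiers. The lower bounds use specially built classifiers, so they do not predict the behavior of the networks used in [1]. Two questions remain for $0<\rho<1$: whether (1) has a closed form, and whether oblivious streams attain the exact factor.

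## Appendix

### A. Proof of Theorem 1

We first show that some rule has $\max\Gamma\le V:=V(c,\lambda)$. In the variables $p$ and $p\nu$, the rules form a compact convex set. On this set each $\Gamma(b,y)$ is convex, lower semicontinuous, and bounded below, so a minimizer exists.

Suppose its value exceeds $V$. Separation then gives a law $Q$ on $\operatorname{supp}(s)\times\mathcal Y$ such that $\inf\mathbb E_Q\Gamma>V$, where the infimum is over rules with finite $\Gamma$. Since $\Gamma$ is bounded below, we may perturb $Q$ to have full support.

Let $\nu_{z,a,o}$ be the law of $(B,U)$ given $O=o$ under $Q$. Let $p_z$ select a minimizer of $g+\lambda d_z$. This rule has finite $\Gamma$. Since $H(B,U\mid O)-H(B)=d_z$, it satisfies
$$\mathbb E_Q\Gamma=J_{c,\lambda}(Q)-\lambda\,\mathrm{KL}(Q_B\|s)\le V,$$
where $Q_B$ is the law of $B$. This is a contradiction.

Now fix $n$, and let $\gamma_t$ be the copy that agrees with its standalone run. Put
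$$X_t=\ell(a_t,y_t)-c\,\ell(b^n_t,y_t)+\lambda\ln\frac{w_t(\gamma_t)}{w_{t+1}(\gamma_{t+1})}.$$
Given the past and $(x_t,y_t)$, the mean of $X_t$ is $\Gamma(b^n_t,y_t)\le V$. In particular, $w_t(\gamma_t)$ stays positive almost surely. Telescoping, with $w_{T+1}\le1$, gives
$$M_T-cL_n\le\sum_tX_t+\lambda\ln N.\tag{5}$$
Taking expectations completes the proof. ∎

### B. Proof of Theorem 2

**Upper bound.** We must move the minimum over $n$ inside the expectation. In the variables $(p,p\nu)$, mix the optimal rule with an $\varepsilon$ fraction of the rule $p_z(a)=1/K$, $\nu(b,u)=s(b)/|\Phi|$.

By convexity, $X_t$ now has conditional mean at most $V+C\varepsilon$, with $C$ independent of $\varepsilon$. Also $X_t\le C_1:=1+\lambda\ln(K|\Phi|/\varepsilon)$. Each possible value of $X_t$ has conditional probability at least a constant $p_0>0$.

Replace $X_t$ by $\max\{X_t,-(C_1+c)/p_0\}$. If this changes any possible value, the new mean is at most $-c\le V$, so the bound on the mean is preserved. The new variables are bounded. Azuma's inequality, a union bound over $n$, and (5) give $R_T(c)\le(V+C\varepsilon)T+o(T)$. Let $\varepsilon\to0$ and optimize over $\lambda$.

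**Classifiers for the lower bound.** The *history* of classifier $n$ is the string $(\varphi(b^n_j,y_j))_{j<t}$, which it can compute in either mode. The sample $x_t$ encodes a table that assigns a prediction to each index $n$ and each history. Each classifier outputs the entry for its own history.

Fix an ensemble. Its *view* consists of its random seed and everything it has seen or done in completed rounds.

**Initial phase.** Fix $\delta>0$. For $T_0=\lceil\delta T\rceil$ rounds, classifiers 1 and 2 predict $b_1$ and $b_2$, and the outcomes are independent and uniform.

Call a partial round *hidden for $n$* if $\varphi(b_n,\cdot)$ is not constant on the outcomes consistent with the ensemble's observation. By incompleteness, each round is hidden for at least one of the two classifiers with conditional probability at least $(1-\rho)/|\mathcal Y|$.

Given the view, the outcomes are independent and uniform on their consistent sets. After $j$ rounds hidden for $n$, every history of $n$ therefore has posterior probability at most $(1-1/|\mathcal Y|)^j$.

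Call the classifier with more hidden rounds the *target*. There is $\eta>0$, independent of $T$, such that with probability $1-o(1)$,
$$\text{every history of the target has posterior probability at most }e^{-4\eta T}.\tag{6}$$

**Main phase.** Fix a finite set $\mathcal Q$ of laws. In each remaining round, the stream chooses $Q_t\in\mathcal Q$ as a function of past modes and predictions. It fills the table with independent entries of law $(Q_t)_B$. It then draws $y_t\sim Q_t(\cdot\mid b_t)$, where $b_t$ is the target's entry.

Write $d_t=d_{Z_t}(Q_t,a_t)$. Let $\sigma$ be the first $t$ with $\sum_{T_0<j<t}d_j<-\eta T$. Let $s_t$ be the law of $b_t$ given the view and $x_t$.

**Lemma 1.** Suppose (6) holds, and fix $\xi>0$. With probability $1-o(1)$, we have $\|s_t-(Q_t)_B\|_1\le\xi$ in every main round $t<\sigma$.

*Proof:* For fixed $(Q,z,a)$, put $\iota=\ln[Q(U,O\mid B)/Q(O)]$. Under $Q$, the variable $\iota+d_z(Q,a)$ has mean zero. As $\mathcal Q$ is finite, there is $\alpha\in(0,1]$ such that, for all $(Q,z,a)$,
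$$\mathbb E_Q\,e^{\alpha(\iota+d_z(Q,a)-\eta/2)}\le1.\tag{7}$$
Decrease $\xi$ so that $\|s-Q_B\|_1\le\xi$ implies $s\ge e^{-\eta/2}Q_B$ coordinatewise for all $Q\in\mathcal Q$.

Let $w_t$ now denote the posterior law of the target's history $\gamma_t$. Define
$$\ln\tau_t=-3\eta T+\sum_{T_0<j<t}(\eta-d_j),\qquad \Psi_t=\sum_\gamma w_t(\gamma)\min\{1,(w_t(\gamma)/\tau_t)^\alpha\}.$$
Initially $\Psi\le e^{-\alpha\eta T}$. For $t<\sigma$ we have $\tau_t\le e^{-\eta T}$.

Suppose $t<\sigma$ and $\Psi_t\le\xi/4$, and write $Q=Q_t$. Call $\gamma$ *light* if $w_t(\gamma)\le\tau_t$. The other histories have total mass at most $\xi/4$.

Consider the two weightings $w_t$ and $w_t(w_t/\tau_t)^\alpha$ of the light histories. Each has sum of squares at most $\tau_t$. Call the table *balanced* if, for both weightings and every $b$, the weight assigned to $b$ is within $\tau_t^{1/3}$ of $Q_B(b)$ times the total weight. By Chebyshev's inequality, this fails with probability at most $2K\tau_t^{1/3}$. A balanced table gives
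$$\|s_t-Q_B\|_1\le\xi/2+K\tau_t^{1/3}\le\xi$$
for large $T$.

Condition on a balanced table and on $Z_t,a_t$. Given the view, these are independent of $\gamma_t$. Bayes' rule gives
$$\frac{w_{t+1}(\gamma_{t+1})}{w_t(\gamma_t)}=\frac{Q(U,O\mid b_t)}{\sum_bs_t(b)Q(O\mid b)}\le e^{\iota+\eta/2}.$$
So the expected contribution to $\Psi_{t+1}$ of a light history with entry $b$ is at most its present contribution times
$$f(b)=\mathbb E_Q\big[e^{\alpha(\iota+d_t-\eta/2)}\mid B=b\big].$$
By (7), $\sum_bQ_B(b)f(b)\le1$. Every other history contributes at most its mass, as it does now.

Using balance, and $\Psi\le1$ for unbalanced tables, we obtain
$$\mathbb E[\Psi_{t+1}\mid\text{view}]\le\Psi_t+Ce^{-\eta T/3}.$$
By optional stopping, $\Psi$ exceeds $\xi/4$ before $\sigma$ with probability at most $(4/\xi)(e^{-\alpha\eta T}+CTe^{-\eta T/3})=o(1)$. A union bound over unbalanced tables finishes the proof. ∎

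**Choice of $Q_t$.** Put $v=v(c)$, $\varepsilon=\min\{\delta,\eta/2\}$, and
$$W_z(Q,a)=\big(g(Q,a)-v+\varepsilon,\ d_z(Q,a)+\varepsilon\big).$$
For every probability vector $\omega=(\omega_1,\omega_2)$, some $Q$ satisfies
$$\sum_z\rho_z\min_a\langle\omega,W_z(Q,a)\rangle\ge\varepsilon.$$
If $\omega_1>0$, this follows from $V(c,\omega_2/\omega_1)\ge v$. If $\omega_1=0$, take $B$ and $Y$ independent. By uniform continuity, one finite set $\mathcal Q$ achieves the lower bound $0$ for all $\omega$.

Let $\Delta_t$ be the coordinatewise positive part of $-\sum_{T_0<j<t}W_{Z_j}(Q_j,a_j)$. Choose $Q_t$ for the direction of $\Delta_t$, and arbitrarily if $\Delta_t=0$. Since $\|\Delta_{t+1}\|_2\le\|\Delta_t-W_{Z_t}(Q_t,a_t)\|_2$,
$$\mathbb E\big[\|\Delta_{t+1}\|_2^2\mid\text{view}\big]\le\|\Delta_t\|_2^2+C.$$
The maximal inequality for nonnegative supermartingales gives $\max_t\|\Delta_t\|_2\le T^{2/3}$ with probability $1-o(1)$. On this event, for large $T$, we have $\sigma>T$ and
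$$\sum_{t>T_0}g(Q_t,a_t)\ge(v-\varepsilon)(T-T_0)-T^{2/3}.$$

Given the view, $x_t$, $Z_t$, and $a_t$, the mean of $\ell(a_t,y_t)-c\,\ell(b_t,y_t)$ differs from $g(Q_t,a_t)$ by at most $(1+c)\|s_t-(Q_t)_B\|_1$. Lemma 1 with $\xi=\delta$ now gives
$$R_T(c)\ge(v-\varepsilon)(T-T_0)-(1+c)\delta T-cT_0-o(T).$$
All estimates are uniform over ensembles. Let $T\to\infty$ and then $\delta\to0$. ∎

### C. Single-Label Preliminaries

Write $q$ for the law of $Y$, $\theta=\Pr(B\ne Y)$, and $O_a=\mathbf 1\{a\ne Y\}$. Then
$$g=1-q_a-c\theta,\qquad d_{\mathrm P}=H(U,O_a\mid B)-h(q_a),$$
$$d_{\mathrm F}\le d_{\mathrm P}\le H(U\mid B,O_a)\le H(U\mid B).\tag{8}$$
By (8), $c^\star$ is nonincreasing in $\rho$. A prediction with $q_a=0$ has the largest possible $g$ and $d_{\mathrm P}$. Adding an unused label therefore leaves $J$ unchanged, so $c^\star$ is nondecreasing in $K$.

Define $Q_{k,\theta}$ as follows. The prediction $B$ is uniform on $\{1,\dots,k\}$. The label $Y$ equals $B$ with probability $1-\theta$, and is otherwise uniform on the other $k-1$ labels. Every $a\le k$ minimizes both $g$ and $d_z$, and direct calculation gives
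$$J_{c,\lambda}(Q_{k,\theta})=1-1/k-c\theta+\lambda D_k(\theta).\tag{9}$$

We also use the variational inequality
$$\theta X-\mathrm{kl}(\theta,t)\le\ln\big(1+t(e^X-1)\big)\le t(e^X-1),\qquad X\in\mathbb R.\tag{10}$$

**Lemma 2.** If $1/\lambda\le\ln2$, $c/\lambda\ge\ln4$, and $q_a\ge2/3$, then $g(Q,a)+\lambda d_z(Q,a)\le0$ in both modes.

*Proof:* Put $\beta=e^{-c/\lambda}$, $A_0=q_a$, and $A_1=(1-q_a)e^{1/\lambda}$. Give the pair $(U,O_a)$ weight $\beta^UA_{O_a}$.

Given $B=a$, the possible pairs have total weight $A_0+\beta A_1\le1$. Given any other value of $B$, they have total weight
$$\beta A_0+(1+\beta)A_1\le\tfrac14q_a+\tfrac52(1-q_a)\le1.$$
Gibbs' inequality yields $H(U,O_a\mid B)\le h(q_a)+(c\theta-1+q_a)/\lambda$. This is the claim for $z=\mathrm P$, and (8) gives it for $z=\mathrm F$. ∎

### D. Proof of Theorem 3

Write $t=\theta_K$, $\kappa=\kappa_K$, and $c_K=(1-1/K)/t$. Equation (9) gives $v(c)\ge1-1/K-ct$. A point mass with $B=Y$ gives $v(c)\ge0$. It remains to prove the upper bound.

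**Constants.** Define $\mu=1/\lambda$ by $c_K\mu=\ln\frac{1-t}t+\kappa$. By (4),
$$\mu(1-1/K)=h(1/K)+\ln(1-t).$$
Since $t<1/K$, this implies $\mu\ge\ln(K-1)/(K-1)$.

Put $\Lambda=\ln(K-1)+\mu$. Let $\bar\theta=0.43$ for $K=3$, and $\bar\theta=0.4$ otherwise. We need
$$\mu\le\ln2,\qquad c_K\mu\ge\ln4,\qquad \Lambda-\tfrac38\ge2(2e^{-\kappa}-1),\qquad \mathrm{kl}(\bar\theta,t)\ge\bar\theta(\ln2-\kappa).\tag{11}$$
For $K\le6$ these follow from Table I. For $K\ge7$, the first two follow from $\mu\le\frac76h(\frac17)$ and $t<\frac17$. The last two follow from these bounds:

- for $7\le K\le11$: $\kappa\ge\frac67h(\frac1{10})>0.27$, $\Lambda\ge\ln6$, and $t<\frac17$;
- for $K\ge12$: $\kappa\ge0$, $\Lambda\ge\ln11$, and $t<\frac1{12}$.

**Reduction.** Fix $Q$ and take $c=c_K$. Let $r$ be the law of $B$ given $U=0$. Let $r'$ and $q'$ be the laws of $B$ and $Y$ given $U=1$. Set
$$x_a=q_a-\frac1K,\qquad n_a=(1-r'_a)\,h\Big(\frac{q'_a}{1-r'_a}\Big)\le\ln2,$$
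$$G(p)=h(p)-h(1/K)+\mu(p-1/K)=\Lambda(p-1/K)-\mathrm{kl}(p,1/K).$$
Products with a zero prefactor are read as zero.

Given $U$ and $B$, the bit $O_a$ is determined unless $U=1$ and $B\ne a$. Hence
$$H(U,O_a\mid B)\le h(\theta)-I(U;B)+\theta n_a.$$
Substituting the definition of $\mu$ gives
$$\mu g(Q,a)+d_{\mathrm P}(Q,a)\le\Xi_a:=\theta(n_a-\kappa)-\mathrm{kl}(\theta,t)-I(U;B)-G(q_a).\tag{12}$$

Let $a^*$ maximize $q_a$. We show that the left side of (12) is nonpositive either at $a^*$ or on average over $a\sim q$.

By (10),
$$\theta(n_a-\kappa)-\mathrm{kl}(\theta,t)\le(2e^{-\kappa}-1)/K.\tag{13}$$
For $p\le\frac12$, Taylor's theorem gives $\mathrm{kl}(p,1/K)\le(p-1/K)^2/[2p_-(1-p_-)]$, where $p_-=\min\{p,1/K\}$. Therefore
$$G(p)\ge\big(\Lambda-\tfrac38\big)\big(p-\tfrac1K\big)\quad\text{for }\tfrac1K\le p\le\tfrac3{2K},\tag{14}$$
$$p\,\mathrm{kl}(p,\tfrac1K)\le\frac{3K}{4(K-1)}\big(p-\tfrac1K\big)^2\quad\text{for }0\le p\le\tfrac3{2K}.\tag{15}$$

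**Case 1: $q_{a^*}\ge2/3$.** Lemma 2 applies.

**Case 2: $3/(2K)\le q_{a^*}\le2/3$.** We have $G(2/3)\ge G(3/(2K))$. For $K\ge5$, this holds because $3/(2K)\le1/3$. For $K=3,4$, it holds because $\mu/6>\ln2-h(1/3)$. Concavity of $G$, (14), and (11) then give $G(q_{a^*})\ge(2e^{-\kappa}-1)/K$. By (13), $\Xi_{a^*}\le0$.

**Case 3: $q_{a^*}<3/(2K)$.** Assume $\Xi_{a^*}>0$, since otherwise we are done. As $G(q_{a^*})\ge0$, this forces $\mathrm{kl}(\theta,t)<\theta(\ln2-\kappa)$. The ratio $\mathrm{kl}(\theta,t)/\theta$ increases for $\theta>t$. Hence (11), (13), and (14) give
$$0<\theta<\bar\theta,\qquad Kx_a\le\min\Big\{\frac12,\frac1{\Lambda-3/8}\Big\}\quad\text{for all }a.\tag{16}$$
We prove that $\sum_aq_a\Xi_a\le0$. Write $|\cdot|$ for the Euclidean norm. By (15),
$$\sum_aq_aG(q_a)\ge A|x|^2,\qquad A=\Lambda-\frac{3K}{4(K-1)}.\tag{17}$$

To expand $n_a$, put $h_1=h(\frac1{K-1})$ and
$$e_a=q'_a-\frac{1-r'_a}{K-1},\qquad E_a=(1-r'_a)\,\mathrm{kl}\Big(\frac{q'_a}{1-r'_a},\frac1{K-1}\Big).$$
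Then $\sum_ae_a=0$ and $n_a=(1-r'_a)h_1+e_a\ln(K-2)-E_a$. Thus
$$\sum_aq_an_a-\kappa=-h_1\langle x,r'\rangle+\ln(K-2)\langle x,e\rangle-\sum_aq_aE_a.$$
Taking the inner product of $q=(1-\theta)r+\theta q'$ with $x$ gives
$$-h_1\langle x,r'\rangle=\zeta\big[-|x|^2+(1-\theta)\langle x,r-r'\rangle+\theta\langle x,e\rangle\big],\qquad\zeta=\frac{h_1}{1-\theta K/(K-1)}.$$
By (16), $0<\zeta<2$, and $\theta\zeta<0.55$ when $K\ge4$.

We first bound the term in $r-r'$. Pinsker's inequality gives
$$I(U;B)\ge\tfrac12\theta(1-\theta)\|r-r'\|_1^2\ge\theta(1-\theta)|r-r'|^2,$$
where the last step uses that $r-r'$ sums to zero. Consequently,
$$\theta\zeta(1-\theta)\langle x,r-r'\rangle-I(U;B)\le\tfrac14\theta(1-\theta)\zeta^2|x|^2.$$

For the terms in $e$, let $m=\ln(K-2)+\theta\zeta$. We claim that
$$m\,x_ae_a-q_aE_a\le\frac K{K-1}\,m\max\{m,1\}\,x_a^2.\tag{18}$$
By continuity we may assume $q_a>0$. Put $X=mx_a/q_a$. By (10), the left side of (18) is at most $q_a(e^X-1-X)/(K-1)$. There are two cases.

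- Suppose $x_a\ge0$. Then (16) gives $X\le3/2$. This is immediate if $m\le3$, and otherwise $X\le m/(\Lambda-3/8)\le m/(m-1)$. So $e^X-1-X\le X^2$, and (18) follows from $q_a\ge1/K$.
- Suppose $x_a<0$. Then $e^X-1-X\le X^2/(1+|X|)$, and (18) follows from $q_a+m|x_a|\ge\min\{1,m\}/K$.

Combining these estimates with (17) gives
$$\sum_aq_a\Xi_a\le\theta|x|^2\left[\frac{K\,m\max\{m,1\}}{K-1}-\zeta+\frac{(1-\theta)\zeta^2}4\right]-\mathrm{kl}(\theta,t)-A|x|^2.\tag{19}$$

For $K=3$, we have $A>0$ and $m=\theta\zeta<1$. The bracket is at most $\zeta(\theta-\frac12)<0$, so (19) is nonpositive.

For $K\ge4$, the bracket is at most $K\chi_K$, where
$$\chi_K=\frac{(\ln(K-2)+0.55)^2}{K-1}<0.8.$$
The maximum of $\chi_K$ is attained at $K=8$. Also $|x|^2=\langle q,x\rangle\le1/(2K)$, so $K\chi_K|x|^2\le0.4$. Since $e^X-1\le1.23X$ on $[0,0.4]$, inequality (10) bounds (19) by
$$(1.23\,Kt\chi_K-A)\,|x|^2.$$
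This coefficient is negative in every case:

- for $K=4$, it is below $0.47-0.57$;
- for $K=5$, it is below $0.65-0.86$;
- for $K\ge6$, we have $1.23\,Kt\chi_K<1<\frac K{K-1}\big(\ln(K-1)-\frac34\big)\le A$.

**Conclusion.** For every $Q$, either $a=a^*$ or $a\sim q$ makes the mean of $1-q_a-c_K\theta+\lambda d_{\mathrm P}$ nonpositive. Both choices also make the mean of $1-q_a$ at most $1-1/K$. A convex combination of these two inequalities gives
$$V(\omega c_K,\omega\lambda)\le(1-\omega)(1-1/K),\qquad0\le\omega\le1.$$
Since $v$ is nonincreasing, the formulas for $v$ and $c^\star$ follow.

Finally, (4) gives $1/K-t=\kappa t/h'(t')$ for some $t'\in(t,1/K)$. Here $\kappa\sim(\ln K)/K$ and $h'(t')\ge\ln(K-1)$. It follows that $t\sim1/K$, and hence $h'(t')\sim\ln K$. Thus $1/t=K+1+o(1)$ and $c_K=K+o(1)$. ∎

### E. Proof of Theorem 4

Part (a) follows from (9) and Theorem 2.

For the upper bounds, predict a most likely label in both modes, and write $\bar q=\max_aq_a$. Under the product of the marginals, the event $B=Y$ has some probability $p\le\bar q$. Data processing gives
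$$I(B;Y)\ge\mathrm{kl}(1-\theta,p).\tag{20}$$

**Part (b), upper bound.** Let $l=\ln(1/\pi)>4$, $\lambda=1/(\pi(l-4))$, and $c=\lambda l$. Lemma 2 covers $\bar q\ge2/3$, so assume $\bar q<2/3$.

Put $l'=\min\{l,\ln(1/\bar q)\}$. By (20), $d_{\mathrm F}\le h(\theta)+\theta l-l'$. Also $d_{\mathrm P}\le h(\theta)+\theta\ln2-h(\bar q)$. Moreover,
$$\rho l'+(1-\rho)h(\bar q)\ge\pi(l-1).$$
If $\bar q\le2\pi$, this follows from $l'\ge l-1$ and $h(\bar q)\ge(l-1)/K$. Otherwise it follows from $h(\bar q)\ge h(2\pi)$ and $\rho\le1/2$.

Since $\rho l\le\pi l\le1/e$,
$$h(\theta)+\theta(\ln2+\rho l-l)\le\ln(1+2e^{1/e}\pi)\le3\pi.$$
Hence $J_{c,\lambda}\le1+\lambda[3\pi-\pi(l-1)]=0$. We conclude that
$$c^\star\le\frac l{\pi(l-4)}.\tag{21}$$

**Part (b), lower bound.** Fix $\varepsilon>0$. Take $k=\min\{K,\lceil l/\pi\rceil\}$ and $\theta=(1+\varepsilon)\pi$. Using $h(1/k)\le(1+\ln k)/k$ and $1/k\le1/K+\pi/l$, we get
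$$D_k(\theta)\ge\theta\ln(1/\theta)-\pi(1+1/l)(l+\ln l+2).$$
This is positive for small $\pi$. Since $1/k\le2\pi$, part (a) gives $\liminf\pi c^\star\ge1/(1+\varepsilon)$.

**Part (c).** By (b), it suffices to treat $\pi$ bounded below by an absolute constant. In that range, (21) and monotonicity in $K$ and $\rho$ give $c^\star=O(1)$. Put $\epsilon=\sqrt{1-\rho}$.

For the lower bound, take $Q_{3,\theta}$ with $\theta=2/3-\epsilon/6$. For $a\le3$,
$$H(U\mid B,O_a)\ge\tfrac49h(\tfrac13),\qquad I(B;Y)=\mathrm{kl}(\tfrac13+\tfrac\epsilon6,\tfrac13)\le\frac{\epsilon^2}{16}.$$
Therefore $D_3(\theta)\ge\epsilon^2H(U\mid B,O_a)-I(B;Y)>0$. Part (a) gives $c^\star\ge1+\epsilon/4$.

For the upper bound, we may assume $\epsilon\le1/4$. Put $m=1-\bar q$. If $m=0$, then $J\le0$. Otherwise (8) gives $d_{\mathrm P}\le m$, and (20) gives $d_{\mathrm F}\le-(m-\theta)_+^2/(2m)$. As $\rho\ge1/2$,
$$J_{c,\lambda}\le m-c\theta+\lambda\epsilon^2m-\frac{\lambda(m-\theta)_+^2}{4m}\le m\Big(1-c+\lambda\epsilon^2+\frac{c^2}\lambda\Big).$$
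The right side vanishes for $c=1/(1-2\epsilon)$ and $\lambda=c/\epsilon$. Thus $c^\star\le1+4\epsilon$. ∎

### F. Proofs of the Corollaries

**Corollary 1.** Theorem 4 gives $c^\star<\infty$. Independent uniform $B$ and $Y$ give $V(c,\lambda)\ge-c+\lambda d_0$ for some $d_0>0$. Uniform $B=Y$ gives $V(c,0)\ge1-1/K$.

Choose $c_j\downarrow c^\star$ and $\lambda_j$ with $V(c_j,\lambda_j)\le1/j$. The $\lambda_j$ are bounded. By continuity, a limit point $\lambda^\star$ satisfies $V(c^\star,\lambda^\star)\le0$, and so $\lambda^\star>0$. Now apply Theorem 1.

For the second claim, treat each of the at most $(NT)^m$ schedules as a base classifier. ∎

**Corollary 2.** All lower bounds on $c^\star$ in Theorems 3 and 4 are instances of Theorem 4(a). It therefore suffices to prove that statement for oblivious streams. Use the table classifiers of Appendix B, and suppose an ensemble achieves factor $c$ on oblivious streams.

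For $T_0=\lceil\delta T\rceil$ rounds, let classifiers 1 and 2 predict labels 1 and 2. Draw the labels $1,2,3$ independently with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$.

One possible continuation makes classifier 2 correct forever. The ensemble must therefore make at most $2c\varepsilon T_0+o(T)$ expected mistakes in this phase. Every prediction other than 2 is wrong with probability at least $1/2$. By Markov's inequality, the ensemble makes at most $(1-\rho)T_0/2$ such predictions, except with probability $\varepsilon'+o(1)$, where $\varepsilon'=8c\varepsilon/(1-\rho)$.

By concentration, it then predicts 2 and is rejected in a linear number of partial rounds. Given the view, the feedback bits of classifier 1 in those rounds are independent and fair. Thus (6) holds for classifier 1, for some $\eta>0$, with probability at least $1-\varepsilon'-o(1)$.

Continue instead with the main phase, using target 1 and $Q_t=Q_{k,\theta}$ throughout. The target's history is determined by the stream alone, so this stream is oblivious. The conditional mean of $d_t$ is at least $D_k(\theta)\ge0$. Azuma's inequality gives $\sigma>T$ with probability $1-o(1)$. Lemma 1 then yields
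$$\mathbb E[M_T]\ge(1-\varepsilon')(1-1/k-\xi)(T-T_0)-o(T),\qquad\mathbb E[L_1]\le\theta T+T_0.$$
Letting $T\to\infty$ and then $\delta,\varepsilon,\xi\to0$ gives $c\theta\ge1-1/k$. ∎

**Corollary 3.** This feedback is incomplete. Fix $c$ and put $r=2c+1$. Let $B$ be uniform. Given $B$, let $Y_B$ and the other coordinate be independent Bernoulli variables with means $\theta$ and $r\theta$. For both predictions, $g=\theta$ and
$$d_{\mathrm P}=h(\theta)+\tfrac12h(r\theta)-h\big(\tfrac{1+r}2\theta\big)=\tfrac\theta2\ln\tfrac1\theta+O_r(\theta).$$
This is positive for small $\theta$, so $v(c)\ge\theta>0$. Apply Theorem 2. ∎

**Corollary 4.** Suppose the factor is $c\ge1$. Use the initial phase from the proof of Corollary 2, with $\varepsilon'=1/4$ and $\delta=1/(8c)$.

Afterwards, let classifier 1 predict $f(t,\gamma)$. Here $\gamma$ is its history from the initial phase, and $f$ is a uniformly random function into $\mathcal K$ built into the classifier. Let the samples carry no information, and let $y_t=f(t,\gamma)$.

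Until a call evaluates $f(\cdot,\gamma)$, the labels are fresh uniform variables and reveal nothing about $\gamma$. Under (6), an ensemble making at most $e^{\eta T}$ calls makes such a call with probability at most $e^{-3\eta T}$. Its expected number of mistakes is therefore at least $(\frac34\cdot\frac23\cdot\frac78-o(1))T$. On the other hand, $cL_1\le T/8+O(1)$. Some fixed $f$ thus violates the guarantee. ∎
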